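# Can Any Local MRF Turn BP into SP?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Survey propagation (SP) arises from belief propagation (BP) on suitable Markov random fields (MRFs) when the BP messages are restricted to a special form. We prove that no local choice of MRF removes the need for a restriction. On formulas of size $N$, allow an MRF on the factor graph to have $N^\alpha$ states per edge, for a small constant $\alpha>0$. Allow its local functions, and its rule for reading surveys off BP messages, to depend arbitrarily on neighborhoods of radius $N^\alpha$. For large $N$, some satisfiable formula then has a $2^{-N^\alpha}$-approximate BP fixed point that is not read as a $1/N$-approximate SP fixed point. No complexity assumption is used. The result holds for weighted SP with any weight $0<\gamma<1$ and clauses of length $O(\log N)$. It holds for the original SP with clauses of length at most three, when variables occurring once send a random value in place of the joker. We also show that, for rational weights, computing approximate fixed points of these SP algorithms is PPAD-complete.

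## I. INTRODUCTION

Survey propagation (SP) [1] was derived by the cavity method and solves random satisfiability problems close to their threshold. Its resemblance to belief propagation (BP) [2] soon raised the question of whether it is a new algorithm at all.

Braunstein and Zecchina [3] obtained SP for $k$-SAT from BP on an extended Markov random field (MRF). Maneva, Mossel and Wainwright [4] did so for a family SP($\gamma$), $0\le\gamma\le1$, which runs from ordinary BP to the original SP. An auxiliary MRF for general constraints appears in [5, Ch. 19]. These derivations apply to BP messages of a special form. SP can also be derived by formal BP on a model with negative weights [6], but such a model is not an MRF.

Tu, Mao and Zhao [7] isolated the special form as *state decoupling*, and showed that for MRFs in the style of [4] it need not be preserved beyond $k$-SAT. They ended by suggesting that, for general constraints, no MRF formalism might make BP into SP. Their argument concerns one family of MRFs, so it leaves open that a better construction succeeds.

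In this paper we prove a precise version of their suggestion, and we prove it for satisfiability, the case usually regarded as settled in favor of BP. We do not ask that the iterations of BP and SP match. We ask only that whenever BP has converged to high precision, an approximate SP fixed point can be read off its messages. Theorem 2 shows that no locally defined MRF and read-out achieve this on all satisfiable formulas. The number of states, the radius of locality and the number of bits of precision may all be a small power of the formula size. The theorem covers every $\gamma>0$, with clauses of logarithmic length for $\gamma<1$, and with clauses of length at most three and a boundary condition at the leaves for $\gamma=1$. At $\gamma=0$ the requirement is easily met.

The reason is that BP fixed points can be found by climbing the Bethe function [8], whereas the joker symbol lets SP simulate a zero-sum game between two teams. This simulation is the main new construction. With the recent hardness results for min-max optimization of Bernasconi and Castiglioni [9] (see also [10]–[12]), it shows that computing approximate SP fixed points is PPAD-complete (Theorem 1). To make the separation unconditional, we divide a formula between two parties across a narrow cut. We show that BP on any MRF, even one with hard constraints, gives the parties a small dag-like protocol. The lifting theorem of Garg, Göös, Kamath and Sokolov [13] rules out such a protocol for SP.

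The paper is organized as follows. Section II defines SP, BP and their fixed points. Section III shows that SP simulates games. Section IV proves that BP cannot be reduced to SP, and Section V concludes.

## II. SATISFIABILITY PROBLEMS, SP AND BP

A *formula* is a list of clauses, each a disjunction of literals of distinct variables. Its factor graph joins each clause $c$ to the set $V(c)$ of its variables. Its *size* is the number of vertices and edges of this graph. We write $\bar\ell$ for the negation of a literal $\ell$, and $[P]$ for the indicator of a proposition $P$.

SP keeps a survey $\eta_{c\to v}\in[0,1)$ on each edge. Put $h_{c\to v}=-\ln(1-\eta_{c\to v})$, and define the *field* of a literal $\ell$ of $v$ by $H_\ell=\sum_{c\ni\ell}h_{c\to v}$. For $a,b\ge0$ let

$$\pi(a,b)=\frac{e^b-\gamma}{e^a+e^b-\gamma}.$$

The denominator is at least $\max(e^a,e^b)$, so $\pi$ is 1-Lipschitz in each argument. If $\ell$ is the literal of $v$ in $c$, the SP($\gamma$) rule of [4] reads

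$$\pi_{v\to c}=\pi(H_\ell-h_{c\to v},H_{\bar\ell}),\qquad \mathrm{SP}(\eta)_{c\to v}=\prod_{u\in V(c)\setminus\{v\}}\pi_{u\to c}.\tag{1}$$

We call $\eta$ an *$\varepsilon$-fixed point* if $\|\mathrm{SP}(\eta)-\eta\|_\infty\le\varepsilon$.

A *leaf* is a variable that occurs once. By (1) it sends $p_0=(1-\gamma)/(2-\gamma)$. At $\gamma=1$ this is zero, and $\eta\equiv0$ is a fixed point on every formula without unit clauses. The problem of finding a fixed point is then vacuous unless a boundary condition is imposed. **Throughout, SP(1) means the original SP in which each leaf sends $p_0=1/2$.** In the language of [7], a leaf passes a uniformly random singleton token. For $\gamma<1$ nothing is changed.

As in [7], an *MRF* on a graph is taken in normal (Forney) form. Each edge $e$ carries a state $s_e$ from a finite alphabet. Each vertex $a$ carries a function $\phi_a\ge0$ of the states on its edges, and $\prod_a\phi_a$ is not identically zero. Half edges are summed out.

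BP messages are positive probability vectors $m_{e\to a}$, one entering each vertex along each of its edges. The BP update is

$$\hat m_{a\to e}(s)\ \propto\sum_{(s_{e'}):\,s_e=s}\phi_a\big((s_{e'})_{e'\ni a}\big)\prod_{e'\ni a,\ e'\neq e}m_{e'\to a}(s_{e'}).\tag{2}$$

The messages form an *$\varepsilon$-fixed point* if $\|\hat m_{a\to e}-m_{e\to a'}\|_\infty\le\varepsilon$ whenever $e$ joins $a$ and $a'$.

## III. SP AS A TWO-TEAM ZERO-SUM GAME

Fix $\gamma\in(0,1]$. Constants in this section depend only on $\gamma$.

A point $z\in[0,1]^d$ is an *$\varepsilon$-equilibrium* of $G:[0,1]^d\to\mathbb R^d$ if

$$z_i<1\Rightarrow G_i(z)\le\varepsilon,\qquad z_i>0\Rightarrow G_i(z)\ge-\varepsilon.$$

A *game* is a polynomial $f$ whose coordinates, the *players*, are divided into maximizers and minimizers. Its equilibria are those of the map with $G_i=\partial_if$ for maximizers and $G_i=-\partial_if$ for minimizers. A *term* is a product of factors $z_i$ or $1-z_i$ over distinct $i$. If $f$ is multilinear and $|f|\le B$ on the cube, its first and second partial derivatives are bounded by $2B$ and $4B$.

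We first show that SP can implement weighted clauses. A *weighted formula* has weights $w_c>0$ and the energy

$$U(u)=\sum_cw_c\prod_{\ell\in c}u_\ell,$$

with one argument for each literal. We *realize* it by an ordinary formula as follows.

Let $h_0=-\ln(1-p_0)$. For each $c$ choose an integer $j_c\ge1$ such that $\theta_c:=\pi(j_ch_0,h_0)\le1/4$. Any small target for $\theta_c$ can be met within a factor of two, with $j_c=O(\log(1/\theta_c))$. Replace $c$ by $\lfloor w_c/\theta_c\rfloor$ copies of $c\vee o$, each with a fresh variable $o$, its *damper*. Give each damper $j_c$ clauses $o\vee l$ and one clause $\bar o\vee l$, with a fresh leaf $l$ each time. If $\gamma=1$, also split every clause of length greater than three into the usual chain $(\ell_1\vee\ell_2\vee a_1)(\bar a_1\vee\ell_3\vee a_2)\cdots$. The realization is satisfiable, since all dampers and leaves can be set true.

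**Lemma 1:** Suppose that the realization has size at most $N$, with $N$ large, and that no original variable is a leaf. At an $\varepsilon$-fixed point of SP with $\varepsilon\le N^{-4}$, put $u_\ell=\pi(H_\ell,H_{\bar\ell})$. Then every original literal satisfies

$$H_\ell=\partial_\ell U(u)+O\Big(\sum_c(1+w_c)|c|\theta_c+N^4\varepsilon\Big).\tag{3}$$

*Proof:* For $\gamma=1$, a chain variable forwards the survey it receives, because $\pi(0,h)=1-e^{-h}$. So in all cases we have an $N\varepsilon$-fixed point of the unsplit formula.

A damper sends $\theta_c+O(N^2\varepsilon)$ to its copy of $c$. The surveys from that copy to the original variables are therefore at most $\theta_c+O(N^2\varepsilon)$. By the Lipschitz bound, each $\ell'\in c$ sends $u_{\ell'}+O(\theta_c+N^2\varepsilon)$ to the copy. The copy thus contributes

$$\theta_c\prod_{\ell'\in c\setminus\{\ell\}}u_{\ell'}+O(|c|\theta_c^2+N^3\varepsilon)$$

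to $H_\ell$. Summing over the copies gives (3). ∎

A variable with strong fields on both literals behaves as in BP and moves so as to lower $U$. The joker permits the opposite behavior. If both literals have the same field $h$, both have the value $Y(h):=\pi(h,h)$. This is constant when $\gamma=0$, but *increases* with $h$ when $\gamma>0$. Its inverse is

$$\Theta(y)=\ln\frac{\gamma(1-y)}{1-2y},\qquad Y(0)\le y<\tfrac12.$$

**Lemma 2:** There are an integer $k\ge3$, rationals $\omega,c_0>0$, and an interval $I=[y_-,y_+]\subset(Y(0),\frac12)$ with rational ends $y_-<y_+$, such that $\Phi(y):=\Theta(y)-\omega y^{k-1}$ satisfies $\Phi'\le-c_0$ on $I$ and $\Phi\ge c_0$ on $[y_-,\frac12)$. If $\gamma\ge0.93$, one may take $k=3$.

*Proof:* Choose $y_1\in(Y(0),\frac12)$ and $k$ with $y_1\Theta'(y_1)<(k-1)\Theta(y_1)$. For $\gamma\ge0.93$ take $y_1=1/5$ and $k=3$, since $5/12<2\ln1.24$.

The ratio $\Theta(y)/y^{k-1}$ has negative derivative at $y_1$ and tends to infinity at $1/2$. It therefore attains its minimum over $[y_1,\frac12)$ at some $y_2>y_1$. For $\omega$ slightly below this minimum, $\Phi$ has a positive infimum on $[y_1,\frac12)$, and $\Phi(y_2)<\Phi(y_1)$. Hence $\Phi'<0$ on some interval between $y_1$ and $y_2$. ∎

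We now build a weighted formula for a multilinear game $f$, given as a linear combination of terms. Suppose that $f$ has at most $B$ players and that $|f|\le B$. Take $n=\lceil CB^3\rceil$ with $C$ a large constant, and set

$$\kappa=n^{-4},\qquad\tau=n^{-6},\qquad R=n^{18},\qquad\Lambda=2n^{12}.$$

Define $\tilde\Phi$ on $[0,1]$ by

$$\tilde\Phi(y)=\begin{cases}\Phi(y_-)+k\omega(y_--y),&y<y_-,\\ \Phi(y),&y\in I,\\ \max\{c_0,\ \Phi(y_+)-k\omega(y-y_+)\},&y>y_+.\end{cases}$$

Since $\Phi'\ge-k\omega$, we have

$$\Phi\le\tilde\Phi\ \text{ to the left of }I,\qquad\Phi\ge\tilde\Phi\ \text{ to the right of }I.\tag{4}$$

Let $y_0$ be the midpoint of $I$. Let $\psi(y)$ be $\frac12-c_0(y-y_0)/\kappa$, clipped to $[\frac1{2n},1-\frac1{2n}]$. By Lemma 2, $A:=\tilde\Phi-\kappa\psi$ is positive, nonincreasing and $O(1)$-Lipschitz. Put $q_t=A((t-1)\tau)-A(t\tau)\ge0$ for $1\le t\le1/\tau$.

The weighted formula has two kinds of variables.

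1. A *plain* variable $v$ has the value $u_v$. There is one, with value $z_i$, for each player $i$. There are $1/\tau$ more, with values $b_{it}$, for each maximizer $i$.
2. Each maximizer $i$ also has a *population* of $R$ variables. We write $y_i$ for the average of $u_\ell$ over their $2R$ literals.

Consider the polynomial

$$E=\Lambda f(z)+2R\sum_{i\text{ maximizer}}\Big(\kappa z_i(y_i-y_0)+\sum_tq_tb_{it}(y_i-t\tau)+A(1)y_i\Big).\tag{5}$$

Every product containing a population literal has a nonnegative coefficient. The remaining products are terms in the plain values, and we remove their negative coefficients by the identity

$$-\prod_ja_j=-1+\sum_j(1-a_j)\prod_{j'<j}a_{j'}.$$

Drop the constants and read $1-u_v$ as $u_{\bar v}$ for plain $v$. This turns (5) into a list of weighted clauses.

Next, add every clause on $k$ distinct variables of the same population, with every sign pattern, at weight $\omega(k-1)!/(2R)^{k-1}$. Finally, let $W\ge1$ bound $\sum w_c|c|$ over the clauses so far. Give both literals of each plain variable a unit clause of weight $\lceil\ln(RW)\rceil$.

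**Lemma 3:** Suppose that $H_\ell\ge0$ and $u_\ell=\pi(H_\ell,H_{\bar\ell})$ satisfy $|H_\ell-\partial_\ell U(u)|\le1/R$ for all literals of this weighted formula. Round to $0$ or $1$ each $z_i$ that is within $1/n$ of that value. The result is a $1/B$-equilibrium of $f$.

*Proof:* For a plain variable, the unit clauses give

$$1-u_v-u_{\bar v}=\frac{\gamma}{e^{H_v}+e^{H_{\bar v}}-\gamma}=O\Big(\frac1{RW}\Big).$$

Replacing every such $u_{\bar v}$ by $1-u_v$ changes each $\partial_\ell U$ by $O(1/R)$. Each plain value $x$ therefore satisfies

$$x=\frac1{1+\exp(\partial E/\partial x)}+O(1/R).\tag{6}$$

For a minimizer, (6) shows that $\partial_if>1/n$ implies $z_i\le1/n$, and that $\partial_if<-1/n$ implies $z_i\ge1-1/n$. We prove the reversed implications for a maximizer $i$, omitting the index.

The indices $t$ with $|y-t\tau|<\tau$ have total weight $\sum q_t=O(\tau)$. For the others, (6) gives

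$$q_t\big|b_t-[y<t\tau]\big|\le q_te^{-2Rq_t\tau}+O(q_t/R)=O\big(1/(R\tau)\big).$$

Since $R=\tau^{-3}$, it follows that $\sum_tq_tb_t+A(1)=A(y)+O(\tau)$. The clauses inside the population contribute $\omega y^{k-1}+O(1/R)$ to the field of each of its literals. All these fields thus equal $h+O(\tau)$, where

$$h=\kappa z+A(y)+\omega y^{k-1}\ge0.$$

Hence $y=\hat y+O(\tau)$ with $\hat y=Y(h)$. The identity $\Theta(\hat y)=h$ becomes

$$z=\psi(\hat y)+\frac{\Phi(\hat y)-\tilde\Phi(\hat y)}{\kappa}+O(n^{-2}).\tag{7}$$

On the other hand,

$$\partial E/\partial z=\Lambda\big(\partial_if+n^2(y-y_0)\big).\tag{8}$$

Suppose that $\hat y>y_+$. Then (4) and (7) give $z\ge1/(4n)$. But $|\partial_if|\le2B$, so (8) is at least $\Lambda$, and (6) gives $z=O(1/R)$. This is a contradiction, and $\hat y<y_-$ is excluded symmetrically.

Thus $\hat y\in I$, and $z=\psi(\hat y)+O(n^{-2})$ lies in $[\frac1{4n},1-\frac1{4n}]$. By (6), $\partial E/\partial z=O(\ln n)$, and (8) yields

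$$\hat y-y_0=-n^{-2}\,\partial_if+O(\tau).$$

If $\partial_if>1/n$, then $\psi(\hat y)=1-\frac1{2n}$, so $z\ge1-1/n$. Likewise $\partial_if<-1/n$ gives $z\le1/n$.

Finally, rounding changes each derivative by at most $4B^2/n$, and $(1+4B^2)/n\le1/B$. ∎

The next lemma turns an arbitrary multilinear map into a game. The idea of absorbing unwanted feedback in a grid of regularized copies is due to [9] and is used in a black-box setting in [10]. We prove the variant that we need.

**Lemma 4:** Let $G:[0,1]^d\to[-1,1]^d$ have multilinear coordinates, and let $0<\rho<1$. There are integers $K_0,K_1,K_2,1/\varepsilon$, polynomial in $d/\rho$ and independent of $G$, with the following property. For $1\le j\le d$ and $0\le i\le K_0K_2$, take minimizers $x^{ji}\in[0,1]^d$ and maximizers $y^{ji}\in[0,1]^d$ and $s_j,z_j\in[0,1]$. Put $t_{ji}=K_2z_j-i/K_0$ and

$$f=\sum_j\Big(s_j\sum_i\langle G(x^{ji}),y^{ji}-x^{ji}\rangle+K_1s_jG_j(z)+\sum_it_{ji}\|y^{ji}-x^{ji}\|_2^2-3dK_2z_j\Big).\tag{9}$$

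At every $\varepsilon$-equilibrium of $f$, one of the points $z$, $y^{ji}$ is a $\rho$-equilibrium of $G$.

*Proof:* Take $K_0=\lceil256d^3/\rho^2\rceil$ and $K_2=3K_1$, where

$$K_1\rho\ge1+6d^2K_0\big(1+\ln(3K_0K_1)\big).$$

Take $\varepsilon\le\rho/2$ with $(K_0K_2+1)K_0^2\varepsilon^2\le1$. Suppose that no $y^{ji}$ is a $\rho$-equilibrium. Write $\Delta_{ji}=\|y^{ji}-x^{ji}\|_\infty$ and $D_j=\sum_i\|y^{ji}-x^{ji}\|_2^2$.

For a fixed pair $(j,i)$, both $\partial f/\partial y_l$ and $-\partial f/\partial x_l$ are within $3ds_j$ of $2t_{ji}(y_l-x_l)$. If $y_l>x_l$, then $y_l>0$ and $x_l<1$, so the first is at least $-\varepsilon$ and the second is at most $\varepsilon$. The case $y_l<x_l$ is symmetric. Therefore

$$2|t_{ji}|\Delta_{ji}\le3ds_j+\varepsilon.\tag{10}$$

If $s_j=0$, then $\Delta_{ji}\le K_0\varepsilon$ for all but at most one $i$, and so $D_j\le2d$.

If $s_j=1$, consider the indices with $|t_{ji}|\le1$, of which there are at least $K_0$. For these, $\nabla_{y^{ji}}f$ is within $4d\Delta_{ji}$ of $G(y^{ji})$ in each coordinate. Since $y^{ji}$ is not a $\rho$-equilibrium, $\Delta_{ji}>\rho/(8d)$, and so $D_j\ge4d$.

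Now $\partial f/\partial z_j$ is within $2dK_1$ of $K_2(D_j-3d)$. Hence $z_j=s_j$ whenever $s_j\in\{0,1\}$.

Finally, (10) gives $\sum_i\Delta_{ji}\le2+4dK_0(1+\ln(K_0K_2))$. Thus $\partial f/\partial s_j$ is within $K_1\rho-1$ of $K_1G_j(z)$. It follows that $G_j(z)>\rho$ forces $s_j=z_j=1$, and that $G_j(z)<-\rho$ forces $s_j=z_j=0$. So $z$ is a $\rho$-equilibrium. ∎

Using two copies of each player, one in each of the two factors of an inner product or square, makes (9) multilinear and keeps it polynomially bounded. Copies can be tied together by players of the opposite team, as in [14].

**Lemma 5:** Let $g(z^1,\dots,z^T)$ be multilinear with $|g|\le B$, and let the game $f(z)=g(z,\dots,z)$ have at most $B$ players. Form the multilinear game

$$g+4BT\sum_i\sum_{t<T}(2\beta_{it}-1)(z_i^{t+1}-z_i^t),\tag{11}$$

in which the $z_i^t$ are on the team of $i$ and the $\beta_{it}$ are on the other team. At an $\varepsilon$-equilibrium with $T\varepsilon<1/4$, round to $0$ or $1$ each $z_i^T$ within $T\varepsilon$ of that value. The result is an $O(B^2T^3\varepsilon)$-equilibrium of $f$.

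*Proof:* By symmetry, let $i$ be a maximizer. If two consecutive copies differ by more than $\varepsilon$, their $\beta_{it}$ is $0$ or $1$, and their link contributes $-4BT$ to the derivative of the larger copy.

Suppose that the sorted values of the copies have a gap larger than $\varepsilon$, and sum the derivatives of the copies above it. Links among these copies cancel, and at least one link crosses the gap. The sum is thus at most $2BT-4BT$. But these copies are positive, so the sum is at least $-T\varepsilon$, a contradiction. Hence all copies are within $2T\varepsilon$ of the rounded value $z_i$.

If $z_i<1$, all copies are below $1$, and summing their derivatives gives $\sum_t\partial g/\partial z_i^t\le T\varepsilon$. This sum differs from $\partial_if(z)$ by $O(B^2T^3\varepsilon)$. The case $z_i>0$ is the same. ∎

**Theorem 1:** For each rational $\gamma\in(0,1]$, finding a $1/N$-fixed point of SP($\gamma$) on a formula of size $N$ is PPAD-complete. Hardness holds for satisfiable formulas with clause length bounded in terms of $\gamma$. Length at most four suffices for $\gamma\ge0.93$, and at most three for $\gamma=1$.

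*Proof:* Put $\varepsilon=1/(2N)$. The map $\eta\mapsto\min(\mathrm{SP}(\eta),1-\varepsilon)$ sends the box with sides $[0,1-\varepsilon]$ to itself. It is computable in polynomial time and has a polynomial Lipschitz constant. Finding a point that it moves by at most $\varepsilon$ is therefore in PPAD [15], and such a point is a $1/N$-fixed point of SP.

For hardness, Rubinstein [16] shows that finding approximate Nash equilibria of two-action polymatrix games of degree three is PPAD-hard at some constant accuracy. Taking scaled payoff differences, it is PPAD-hard to find a $\rho$-equilibrium of an affine $G$ for some constant $\rho$.

Apply Lemma 4, then Lemma 5 with $T=2$, then Lemma 3. Realize the weighted formula with inverse-polynomial $\theta_c$. At a suitable inverse-polynomial accuracy, the error in (3) is at most $1/R$. The multiplicities need only be computed within an additive constant, so the construction takes polynomial time. Padding with disjoint clauses makes accuracy $1/N$ sufficient. Terms have at most three factors, so clauses have at most $k+1$ literals before splitting. ∎

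## IV. THE IRREDUCIBILITY OF BP TO SP

Consider a class of satisfiable formulas of size at most $N$, with vertices named in $\{1,\dots,N\}$. A *$Q$-local formalism* assigns to each formula an MRF on its factor graph, together with a *read-out* from BP messages to surveys, subject to three conditions.

1. Every alphabet has at most $Q$ states.
2. The alphabet of an edge, and the function at a vertex, are determined by the part of the formula within distance $Q$, including names and signs.
3. The survey read out on an edge is determined by that part of the formula and the BP messages on it.

These rules may depend on $N$, and they need not be continuous or computable. The formalism *reduces BP to SP($\gamma$)* if, on every formula of the class, every $2^{-Q}$-fixed point of BP is read out as a $1/N$-fixed point of SP($\gamma$).

The normal realizations of [7] satisfy the first two conditions with constant $Q$. We also note that a reduction exists at $\gamma=0$. Take the uniform distribution on solutions, and read out $\max\{0,1-m(\text{false})/m(\text{true})\}$ from the message $m$ that a clause sends to a literal. An $\varepsilon$-fixed point of BP gives an $O(N\varepsilon)$-fixed point of SP(0), so $Q=O(\log N)$ suffices.

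**Theorem 2:** For every $\gamma\in(0,1]$ there are $\alpha,C>0$ such that, for all large $N$, no $N^\alpha$-local formalism reduces BP to SP($\gamma$) on the satisfiable formulas of size at most $N$ with clause length at most $C\log N$. For $\gamma=1$, this holds with clause length at most three.

We prepare the proof with a hard search problem and two lemmas.

A *dag* for a search problem is a rooted directed acyclic graph of out-degree at most two, with a set of inputs at each node. The root has all inputs. The set at an inner node is covered by the sets at its children. Each sink names a solution that is valid for all its inputs. In a *conjunction-dag of width $w$*, each set is defined by fixing at most $w$ input bits. For inputs divided between Alice and Bob, a *rectangle-dag* is one whose sets are Cartesian products.

To *lift* a problem on $n_0$ bits, give Alice a pointer in $\{1,\dots,n_0^\Delta\}$ and Bob a binary table of length $n_0^\Delta$ for each bit. The bit is the table entry selected by the pointer. The lifting theorem [13] states that, for a sufficiently large constant $\Delta$, every rectangle-dag for the lifted problem has size $n_0^{\Omega(w)}$, where $w$ is the least width of a conjunction-dag for the original problem.

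Let $M$ be a power of two, let $r$ be a constant, and put $X=\{0,\dots,M-1\}^r$. Our problem is a pigeonhole principle. Given maps $S,P:X\to X$ written in binary, find $(a,b)$ with

$$[S(a)=b]\ne[\,b\neq0\text{ and }P(b)=a\,].\tag{12}$$

A solution exists by counting.

This problem has width $\Omega(M^r)$, by the usual argument. Suppose that $3w+2<M^r$, and fix $P(0)$. Walk down the dag, keeping a matching of at most $w$ pairs in $X\times(X\setminus\{0\})$. A pair $(a,b)$ sets $S(a)=b$ and $P(b)=a$, and these values are to satisfy the current conjunction. At each step, extend the matching to fix the bits used by both children, move to a satisfied child, and discard unneeded pairs. At a sink, at most two more pairs falsify the named solution.

Consequently, every rectangle-dag for the lifted problem has size

$$2^{\Omega(M^r)}.\tag{13}$$

We next encode this problem by a multilinear map. Embeddings of this kind go back to [17], and to [18] for two parties. Working in constant dimension lets us replace their explicit constructions by Hopf's theorem: a map of degree zero from the boundary of a cube in $\mathbb R^D$ to $\mathbb R^D\setminus\{0\}$ extends over the cube without zeros.

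**Lemma 6:** For fixed $r$ and large $M$, there are $d=O(M)$ and $\rho=\Omega(1/M)$ such that each input of the lifted problem determines a map $G:[0,1]^d\to[-1,1]^d$ with these properties.

1. Each coordinate is a sum of $M^{O(1)}$ terms, with coefficients in $[-1,1]$ and $O(\log M)$ factors each.
2. A fixed set of coordinates depends only on Alice's input, and the others depend only on Bob's.
3. A fixed function sends every $\rho$-equilibrium of $G$ to a solution of (12).

*Proof:* Put $D=2r+1$, and index the unit cells of $[0,M]^D$ by $(a,b,l)\in X\times X\times\{0,\dots,M-1\}$. Fix a simple grid path between every two points of $X$. Define a flow across facets as follows.

- For each $a$, send one unit from $(a,a,0)$ to $(a,S(a),0)$ along the fixed path in the second index.
- For each $b\ne0$, send one unit from $(P(b),b,1)$ to $(b,b,1)$ along the fixed path in the first index.
- Send $[S(a)=b]-[a=b\neq0]$ from $(a,b,0)$ to $(a,b,1)$.

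The flows around $(a,b,l)$ lie in $\{-1,0,1\}$ and depend on the input only through $S(a)$ and $P(b)$. The net outflow is $[a=b=0]$ at $(a,b,0)$. At $(a,b,1)$ it is the right side of (12) minus the left side. It is zero elsewhere.

Start with the field $g_j(x)=\max(1-2x_j,-1)$. It has degree $-1$ on the boundary of the corner cell and degree $0$ on the boundaries of the other cells. On each facet carrying flow, replace $g$ by a nowhere-zero map with the same boundary values. Choose it to raise by one the degree of the cell that the flow leaves, and so to lower by one that of the cell it enters. Now the only cells of nonzero degree are the $(a,b,1)$ for which $(a,b)$ is a solution.

Extend $g$ continuously over each cell, without zeros if the degree is zero, and divide by $\max(1,\|g\|_\infty)$. Make identical choices in situations that differ by a translation. Then the number of different maps on cells is bounded in terms of $r$. So there are $\rho_0>0$ and an integer $\nu$, depending only on $r$, such that $\|g\|_\infty\ge3\rho_0$ on cells of degree zero, and $g$ varies by at most $\rho_0$ over $\ell_\infty$-distance $1/\nu$. We still have $g_j=1$ where $x_j=0$, and $g_j=-1$ where $x_j=M$.

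We now define $G$. Its arguments include a position $x\in[0,1]^D$ and thresholds $e_{jt}$ for $1\le t\le\nu M$. The coordinate of $G$ for $e_{jt}$ is $x_j-(t-\frac12)/(\nu M)$.

Let $\xi$ be a random Boolean vector with independent entries whose means are the arguments of $G$. Binary search in the threshold bits of $\xi$ gives integers $t_j\in\{0,\dots,\nu M\}$, where $t_j$ is the number of ones if the $j$th string has the form $1\cdots10\cdots0$. Put $p=(t_j/\nu)_j$, and call $(t_j\bmod2)_j$ the *class* of $p$. Assign to each such point a cell $(a,b,l)$ containing it, and call the bits of $S(a)$ and $P(b)$ its *relevant bits*.

For each class $\sigma$ and each $i\le2r\log_2M$, the remaining arguments are a pointer register of $O(\log M)$ bits and one value bit. The remaining coordinates of $G$ are the expectations of the following functions of $\xi$. Bits are written as $\pm1$, and the first two functions are zero unless $p$ has class $\sigma$.

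- For a pointer bit: the corresponding bit of Alice's pointer for the $i$th relevant bit of $p$.
- For a value bit: the entry of Bob's table for that relevant bit, at the location held in the pointer register (any fixed entry if the location is out of range).
- For $x_j$: the number $g_j(p)$, computed with the value bits of the class of $p$ in place of its relevant bits.

Each function is computed by a decision tree of depth $O(\log M)$. This proves the first two properties.

Take $\rho=1/(3\nu M)$ and a $\rho$-equilibrium. For each $j$, the thresholds consist of ones, then at most one fractional entry, then zeros. The possible values of $p$ therefore lie within $1/\nu$ of $Mx$ and have distinct classes. If one of them has probability greater than $\rho$, the pointer registers of its class are exactly correct, and hence so are the value bits.

It follows that the coordinate of $G$ for $x_j$ is within $\rho_0+2^{D+1}\rho$ of $g_j(Mx)$. If $g_j(Mx)\ge3\rho_0$, this forces $x_j=1$, where $g_j=-1$. Likewise $g_j(Mx)\le-3\rho_0$ is impossible. Thus every cell containing $Mx$ has nonzero degree and gives a solution. ∎

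We now turn to BP, recalling standard facts about the Bethe function [8], [19]. Suppose that $\phi_a>0$, and let $b_e$ be positive distributions on the edges at $a$. Let $\Xi_a(b)$ be the maximum of $\mathrm{Ent}(\mu)+\mathbb E_\mu\ln\phi_a$ over distributions $\mu$ with marginals $b_e$, where $\mathrm{Ent}$ is entropy. The maximizer is $\mu_a\propto\phi_a\prod_em_{e\to a}$ for unique messages $m_{e\to a}$. The function $\Xi_a$ is smooth, and

$$b_e\propto m_{e\to a}\,\hat m_{a\to e},\qquad\nabla_{b_e}\Xi_a=-\ln m_{e\to a}.\tag{14}$$

Gradients are tangent to the simplex, so additive constants are ignored. By (14), the gradient of $\Xi_a-\sum_e\mathrm{Ent}(b_e)$ in $b_e$ is $\ln\hat m_{a\to e}$, which is bounded.

That local search gives small dags is an idea of Razborov [20]. In the next lemma the size of the dag depends only on the cut, whatever the MRF on either side.

**Lemma 7:** Suppose that each input of a two-party search problem determines an MRF divided into two parts. One part depends only on Alice's input and the other only on Bob's. They are joined by $J$ fixed edges with fixed alphabets of size at most $Q$. Suppose that from any $2^{-Q}$-fixed point of BP, with each party knowing the messages entering its own vertices, the parties can find a solution using $C_0$ bits of communication. Then the problem has a rectangle-dag of size $2^{\mathrm{poly}(J,Q)+C_0}$.

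*Proof:* Put $\varepsilon=2^{-Q}$ and $\varepsilon'=\varepsilon/(4Q)$. Each party adds a small $\delta>0$, chosen below, to all its local functions. On each crossing edge insert a vertex $o$ with function $\mathsf K(s,s')=[s=s']+\varepsilon'$. Passing a message through $o$ changes it by at most $\varepsilon/4$.

For party $i\in\{1,2\}$ let

$$F_i=\sum_a\Xi_a-\sum_e\mathrm{Ent}(b_e),$$

summed over its vertices and its internal edges. This function extends continuously to the closed simplices. Let $z=(z_1,z_2)$ list distributions on the two halves of the crossing edges. Let $\Omega(z)$ be the sum of the $\Xi_o$, minus the entropies of all these distributions.

We first check that $\Omega$ is uniformly smooth. If $b,b'$ are the distributions on the two sides of $o$, its outgoing messages satisfy $\hat m\propto\mathsf K(b'/\hat m')$ and $\hat m'\propto\mathsf K(b/\hat m)$. Their entries have ratios $O(1/\varepsilon')$. By Birkhoff's theorem [21], $\mathsf K$ contracts Hilbert's projective metric by the factor $1/(1+2\varepsilon')$. Changing $b,b'$ by $t$ in $\ell_1$ moves the right sides by $O(t/\varepsilon'^2)$ in that metric, and so moves the solution by $O(t/\varepsilon'^3)$. Hence some $L=J2^{O(Q)}\ge1$ bounds both the Euclidean norm and the Lipschitz constant of $\nabla\Omega$.

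For positive $z$ define

$$V_i(z)=\max_b\Big\{F_i(b)+\langle\nabla_i\Omega(z),\,b_{\rm cut}-z_i\rangle-L\|b_{\rm cut}-z_i\|^2\Big\}-\max F_i.\tag{15}$$

Party $i$ knows $V_i$. Its absolute value and Lipschitz constant are $O(LJ)$, and so are those of $\Omega$. The objective in (15) is the sum of the edge entropies and a Lipschitz function, so its maximizers are positive.

Each party fixes a maximizer for every $z$. Let $w=(w_1,w_2)$ be their cut parts, and put $\Psi=V_1+V_2+\Omega$. Using these maximizers as trial points in $V_i(w)$, together with the smoothness of $\Omega$, gives

$$\Psi(w)\ge\Psi(z)+\tfrac L2\|w-z\|^2.\tag{16}$$

Let $\zeta$ be a sufficiently small constant times $\varepsilon/L$. We claim that if $\|w-z\|\le2\zeta$, the messages $m_{e\to a}$ of the maximizers form an $\varepsilon$-fixed point of the original MRF.

On an internal edge, stationarity and (14) give $m_{e\to a'}=\hat m_{a\to e}$. On a half edge $e$ joining $a$ to $o$, they give $m_{e\to a}=\hat m_{o\to e}\,e^{O(L\zeta)}$, where the messages at $o$ are those determined by $w$. The first relation in (14) then gives $m_{e\to o}=\hat m_{a\to e}\,e^{O(L\zeta)}$. After removing the vertices $o$, we thus have an $\varepsilon/2$-fixed point for the functions $\phi_a+\delta$.

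It remains to remove $\delta$. Some configuration has positive weight, so $\max F_i$ is bounded below as $\delta\to0$. At a maximizer in (15), $F_i\ge\max F_i-O(LJ)$. On the other hand,

$$F_i\le\text{const}+\ln\delta\cdot\sum_a\mu_a(\phi_a=0).$$

Hence $\mu_a(\phi_a=0)\to0$, uniformly in $z$. With $Z_a=\sum\phi_a\prod_em_{e\to a}$, it follows that

$$\frac{\delta}{Z_a+\delta}=\mathbb E_{\mu_a}\frac{\delta}{\phi_a+\delta}\longrightarrow0.$$

The unnormalized update (2) for $\phi_a$ has total mass at least $Z_a$, and adding $\delta$ to $\phi_a$ adds $\delta$ to each of its entries. Each party can therefore choose $\delta$, from its own input, so that the two normalized updates differ by at most $\varepsilon/2$. This proves the claim.

To build the dag, restrict $z$ to a grid of positive points whose covering radius is a small constant times $\zeta^2/J$. A *state* consists of $z$ and the values $V_1(z)$ and $(V_2+\Omega)(z)$, rounded down to multiples of $L\zeta^2/64$. It is described by $\mathrm{poly}(J,Q)$ bits, and the inputs consistent with it form a rectangle. The parties first announce the state at a fixed grid point.

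From a state, they announce a grid point $w'$ obtained by rounding $w$. If $\|w'-z\|\le\zeta$, the claim applies, and they finish with $C_0$ more bits. Otherwise they announce the state at $w'$ and move to it. In that case (16) gives $\Psi(w')\ge\Psi(z)+L\zeta^2/16$, so the sum of the rounded values increases.

Each step is a protocol tree, whose nodes are rectangles. Attaching these trees to the states gives an acyclic graph of the stated size. ∎

*Proof of Theorem 2:* In this proof $\mathrm{poly}(M)$ has an exponent **independent of $r$**, although its constant factor may depend on $r$ and $\gamma$. The exponent in $M^{O(1)}$ may depend on both.

Take $G$ from Lemma 6 and $f$ from Lemma 4. Apply Lemma 5 with $T=10M$. Use copies $1,2$ in the summands of (9) that contain Alice's coordinates of $G$, and copies $T-1,T$ in all other summands. The resulting multilinear game has $\mathrm{poly}(M)$ players, is bounded by $\mathrm{poly}(M)$, and needs accuracy $1/\mathrm{poly}(M)$. Thus $\Lambda$ and $R$ in Lemma 3 are $\mathrm{poly}(M)$, even though the number of terms is only bounded by $M^{O(1)}$.

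Give *level* $t$ to the variables for $z_i^t$ and $\beta_{it}$, and to the helper variables and populations belonging to them. Give each clause, with its damper, leaves and chain, the lowest level among its original variables. Edges then join equal or consecutive levels. Cut the graph between levels $T/2$ and $T/2+1$.

The only weighted clauses crossing the cut come from the products $\beta_{it}z_i^{t+1}$ in (11) with $t=T/2$. Their number and weights are $\mathrm{poly}(M)$. Choose $\theta_c=1/\mathrm{poly}(M)$ for them, so that they contribute at most $1/(3R)$ to the error in (3). The realization then has $J=\mathrm{poly}(M)$ crossing edges.

For all other clauses choose a common $\theta_c=M^{-O(1)}$, contributing at most another $1/(3R)$. Choose this value and $W$ from bounds valid for all inputs, and reserve separate blocks of names for the vertices that depend on each party. There is then a constant $C_1=C_1(r,\gamma)$ such that, for $N\ge M^{C_1}$, the formula has size at most $N$ and all its $1/N$-fixed points satisfy the hypothesis of Lemma 3. The formula is satisfiable. Its clauses have length $O(\log M)$, and at most three if $\gamma=1$.

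Given $N$, take the largest such $M$. Suppose that a $Q$-local formalism with $Q\le M$ reduces BP to SP($\gamma$). Increasing $Q$ only weakens the requirements, so take $Q=M$.

Alice's input affects only levels $1,2$, and Bob's only levels $T-1,T$. By locality, Alice knows the MRF below the cut, Bob knows it above the cut, and the crossing alphabets are fixed.

At a $2^{-Q}$-fixed point of BP, Bob can read out the surveys entering the variables of level $T$. Lemmas 1, 3 and 5 give him an approximate equilibrium of $f$. Lemmas 4 and 6 then give him $\mathrm{poly}(M)$ pairs $(a,b)$, one of which solves (12). The parties test these pairs by exchanging the relevant pointers and table entries, using $\mathrm{poly}(M)$ bits.

Lemma 7 now gives a rectangle-dag of size $2^{\mathrm{poly}(M)}$. If $r$ exceeds the exponent of this polynomial, this contradicts (13) for large $M$. The theorem follows with $\alpha=1/(2C_1)$. ∎

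For positive MRFs, locality can be exchanged for a complexity assumption.

**Corollary 1:** Let $\gamma\in(0,1]$ be rational. Unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$, there is no pair of polynomial-time algorithms with the following behavior. The first maps a formula of size $N$ to a rational $\varepsilon>0$ and an MRF on any graph, with positive rational local functions given as tables. The second maps the formula and any rational $\varepsilon$-fixed point of BP to a $1/N$-fixed point of SP($\gamma$).

*Proof:* By Theorem 1 it suffices to find a BP fixed point by local search. Let $Q\ge2$ bound the bit length of the MRF and of $\varepsilon\le1$. By (14), the Bethe function $F=\sum_a\Xi_a-\sum_e\mathrm{Ent}(b_e)$ has gradient $\ln(\hat m_{a\to e}\hat m_{a'\to e}/b_e)$.

On the region where all beliefs are at least $2^{-4Q}$, its Hessian is bounded by $2^{O(Q)}$. Indeed, the Hessian of $\Xi_a$ is minus an inverse covariance matrix under $\mu_a$, and $\mu_a$ is within a factor $2^Q$ of a product distribution with marginals at least $2^{-5Q}$.

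Start from near-uniform beliefs on a grid of mesh $2^{-CQ}$, with $C$ large. If two derivatives on an edge differ by more than $\varepsilon/4$, move one grid unit from the state with the smallest derivative to the state with the largest. The former has belief at least $2^{-2Q}/Q$, so the move stays in the region, and it raises $F$ by $2^{-O(Q)}$. If there is no such edge, the messages in (14) form an $\varepsilon/2$-fixed point. Convex programming approximates $F$ and these messages to any polynomial number of bits in polynomial time, so this search is in PLS. ∎

## V. CONCLUSION

The known reductions place SP inside BP by restricting the messages. We have shown that some restriction is unavoidable for every local MRF formalism, already for satisfiability. For every $\gamma>0$, with random leaves at $\gamma=1$, the SP equations can express a zero-sum game between two teams, while the BP equations can always be solved approximately by climbing a single function.

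The results have definite limits. They concern specially constructed formulas and say nothing about random ones. Theorem 2 concerns BP fixed points of exponentially high precision rather than exact ones, and it does not assert that BP reaches an offending fixed point from a random start. It is also open whether Theorem 2 holds with bounded clause length when $\gamma<1$. The dependence of $k$ on $\gamma$ in Lemma 2 raises one further question: for fixed clause length, is there a positive weight below which SP is BP after all?
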